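# A Short Proof of the Maximum-Flow Bound for Leakages in Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettai and Laud bound the leakage of a workflow by a maximum flow, with capacities derived from guarantees about its components. We give a simpler proof of their correctness theorem under the same assumptions: the workflow is finite and acyclic, its values are discrete, the declared guarantees hold, and the non-sensitive global inputs are constant. After fixing the wires that the secret cannot reach, we replace each element of a minimum cut by an independent sample of its output. The new workflow leaks nothing, and its relative entropy from the original is a sum with one local term for each element of the cut. We also prove that the capacities are valid, including those obtained from differential privacy.

## 1 Introduction

Private data usually passes through several tasks before anything is disclosed. A hospital may link two registries, compute a statistic, add noise, and publish a rounded result. Each task comes with its own guarantee, but the patients are interested in a guarantee for the whole process.

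Pettai and Laud [12] obtain such a guarantee by assigning a capacity to each task and each wire and computing a maximum flow $F$. Their main theorem [12, Theorem 1] says that, under the assumptions listed in the abstract, the sensitive inputs $S$ and the observed wires $T$ satisfy $I(S;T)\le F$. Their proof takes a minimum cut, enlarges it by a set of edges on the observer's side, and sorts the result topologically. It then carries out an induction with four cases, using the chain rule and conditional independence.

In this paper, we replace that argument by a comparison of two distributions. Let $P$ describe a run in which the wires unreachable from $S$ have been fixed. Let $Q$ describe the run in which every element of the cut $K$ ignores its input and samples its output from the marginal that it has under $P$. Under $Q$, the observer learns nothing, so the leakage under $P$ is at most $D(P\,\|\,Q)$. In the ratio $P/Q$, all factors outside the cut cancel. Thus

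$$
\text{leakage}\ \le\ D(P\,\|\,Q)\ =\ \sum_{v\in K} I(\text{input of }v;\ \text{output of }v)\,,
$$

and each term is controlled by the corresponding capacity. The cut is not enlarged or ordered, and there is no induction over it. Apart from elementary properties of entropy and relative entropy, we use only the max-flow min-cut theorem. No lemma of [12] is assumed.

We discuss related work in Sect. 2 and define workflows in Sect. 3. Section 4 contains the comparison above, and Sect. 5 converts differential privacy to mutual information. In Sect. 6, we list the declarations available to the analysis. In Sect. 7, we describe the analysis and prove it correct. Section 8 gives an example, and Sect. 9 concludes.

## 2 Related Work

The model, the algorithm and the theorem are those of [12], and we know of no other published proof of that theorem. The completeness result of [12] is a separate statement, which we do not treat. Maximum flows had earlier been used to bound the leakage of programs by McCamant and Ernst [11].

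The theorem is a relative of the cut-set bound for communication networks [2, Theorem 15.10.1], whose standard proof expands mutual information by the chain rule. Liu et al. [10] give a recent min-cut bound for computation graphs with noisy interfaces, also using the chain rule to bound an interface. For Bayesian networks, Polyanskiy and Wu [14] bound contraction coefficients by induction along a topological order, and Finkelstein et al. [6] bound mutual information by the entropy of a bottleneck. The latter corresponds to a cut that contains only wires. One might try to shorten the proof in [12] by applying the chain rule only to the values produced at the cut. Section 8 shows that this fails.

The ideas in our proof have clear precedents. Comparing a channel with one that carries no information is a standard way to prove converses [13]. Fong and Tan [7] apply it to cuts in networks. To obtain a strong converse, they construct a "simulating distribution" recursively over time slots and verify several Markov and marginal properties of it. Janzing et al. [9], building on Ay and Krakauer [1], measure the strength of causal arrows by feeding them with independent samples and taking the relative entropy to the resulting distribution. We resample the outputs of vertices, which makes this relative entropy exactly the sum that the capacities control. Our contribution is the short proof that these ideas give for workflows.

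The constant for converting differential privacy to mutual information is due to Cuff and Yu [3]. We derive it by symmetrizing the relative entropy, a device used in [4, 5].

## 3 Workflows

We use the model of [12], identifying each port with the wire attached to it.

**Definition 1.** A *workflow* is a finite directed acyclic graph whose vertices are *wires* and *components*. Each arc joins a wire and a component, and at most one arc enters each wire. Each wire has a countable set of values. A component $M$ has input wires $\mathcal I_M$, output wires $\mathcal O_M$, and a map $f_M$ from input tuples to distributions of output tuples. The set $\mathcal G$ of *global inputs* consists of the wires that no arc enters.

A *run* samples the global inputs and then lets each component, once its inputs are available, sample its outputs from $f_M$ with fresh randomness. A set of wires also denotes the random tuple of their values.

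Fix a set $S\subseteq\mathcal G$ of sensitive wires and a set $T$ of observed wires. Paths are directed and may have length zero. A vertex is *retained* if it lies on a path from $S$ to $T$. For a retained component $M$, let $A_M$ and $C_M$ be its retained inputs and outputs. Let $Z$ be the set of all wires unreachable from $S$. We condition only on values of positive probability.

**Lemma 1.** *Suppose that $\mathcal G\setminus S$ is constant. Then $Z$ is independent of $S$. Given $Z=z$, each component $M$ reachable from $S$ still applies $f_M$ with fresh randomness. The non-retained wires of $T$, and the non-retained inputs of retained components, belong to $Z$.*

*Proof.* The wires in $Z$ are computed from the constants $\mathcal G\setminus S$ by the components unreachable from $S$. We may run these components first, and only then sample $S$ and run the others. This proves the first two claims. The wires in the last claim have a path to $T$, so they would be retained if they were reachable from $S$. □

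## 4 Information Flow

Logarithms are to base 2. The relative entropy of discrete distributions is $D(P\,\|\,Q)=\mathbb E_P\log(P/Q)$, and $I(X;Y)=D(P_{XY}\,\|\,P_X\times P_Y)$. These quantities may be infinite. Log-likelihood ratios have integrable negative parts, so their expectations can still be added.

By the log-sum inequality [2, Sect. 2.7], $D$ is nonnegative and does not increase when both distributions are replaced by their marginals. For every distribution $R$, we therefore have

$$
I(X;Y)\ \le\ I(X;Y)+D(P_Y\,\|\,R)\ =\ D(P_{XY}\,\|\,P_X\times R)\,. \tag{1}
$$

A *Bayesian network* is a finite directed acyclic graph with a discrete random variable $X_v$ at each vertex, whose joint distribution is

$$P(x)=\prod_v p_v(x_v\mid x_{\mathrm{pa}(v)})\,.$$

Here $\mathrm{pa}(v)$ is the set of parents of $v$, and $p_v$ is a conditional distribution. The next lemma is the heart of the proof.

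**Lemma 2.** *In a Bayesian network, let $\sigma$ be a vertex without parents and let $\tau$ be another vertex. If a set of vertices $K$ with $\sigma\notin K$ meets every path from $\sigma$ to $\tau$, then*

$$
I(X_\sigma;X_\tau)\ \le\ \sum_{v\in K} I(X_{\mathrm{pa}(v)};X_v)\,.
$$

*Proof.* Define $Q$ by replacing the factor $p_v$, for each $v\in K$, with the marginal distribution $P_v$ of $X_v$. This deletes the arcs entering $K$, so $\sigma$ is no longer an ancestor of $\tau$. Under $Q$, we can thus sample $X_\tau$ before $X_\sigma$, and $Q_{\sigma\tau}=P_\sigma\times Q_\tau$. By (1), marginalization, and cancellation of the factors outside $K$,

$$
\begin{aligned}
I(X_\sigma;X_\tau)\ &\le\ D(P_{\sigma\tau}\,\|\,Q_{\sigma\tau})\ \le\ D(P\,\|\,Q)\\
&=\ \sum_{v\in K}\mathbb E_P\log\frac{p_v(X_v\mid X_{\mathrm{pa}(v)})}{P_v(X_v)}
\ =\ \sum_{v\in K} I(X_{\mathrm{pa}(v)};X_v)\,. \qquad\square
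\end{aligned}
$$

## 5 Differential Privacy

Two distributions $P,P'$ are *$\varepsilon$-close* if $e^{-\varepsilon}P(y)\le P'(y)\le e^{\varepsilon}P(y)$ for all $y$. Put

$$
\varphi(\varepsilon)=\frac{\varepsilon}{\ln 2}\cdot\frac{e^\varepsilon-1}{e^\varepsilon+1}\,,\qquad \varphi(\infty)=\infty\,.
$$

This is the function in [12, Eq. (3)], with a common factor cancelled.

**Lemma 3.** *Let $X,Y$ be discrete, and let $P_x$ be the distribution of $Y$ given $X=x$. If $P_x$ and $P_{x'}$ are $\varepsilon$-close for all $x,x'$ in the support of $X$, then $I(X;Y)\le\varphi(\varepsilon)$.*

*Proof.* Let $X'$ be an independent copy of $X$. Apply (1) with $R=P_{x'}$, average over $x'$, and use the symmetry between $X$ and $X'$:

$$
I(X;Y)\le \mathbb E\,D(P_X\,\|\,P_{X'})
=\frac12\,\mathbb E\sum_y\bigl(P_X(y)-P_{X'}(y)\bigr)\log\frac{P_X(y)}{P_{X'}(y)}\,.
$$

In this display, $P_X$ means $P_x$ evaluated at $x=X$. Each logarithm has absolute value at most $\varepsilon/\ln2$. Each difference has absolute value at most $\frac{e^\varepsilon-1}{e^\varepsilon+1}\bigl(P_X(y)+P_{X'}(y)\bigr)$. Summing over $y$ gives the claim. □

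## 6 Inputs to the Analysis

Each wire $w$ has a metric $\mathrm{dist}_w$ on its values. The analysis of [12] receives declarations of the following kinds, which are assumed to be true. An undeclared number is set to $\infty$ and asserts nothing. Below, $M$ is a component, $u\in\mathcal I_M$, $A\subseteq\mathcal I_M$ and $C\subseteq\mathcal O_M$.

- **Size.** The entropy of the value on a wire $w$ is at most $\mathrm{cap}(w)$.
- **Diameter.** Any two values in the support of a global input $w$ are at distance at most $\beta(w)$.
- **Sensitivity.** Suppose that two input tuples of $M$ agree outside $u$ and are at distance $d\ge0$ on $u$. Then any value of $w\in\mathcal O_M$ possible under the first is within $c(u,w)\,d$ of any value possible under the second.
- **Differential privacy.** For two such tuples, the distributions of $C$ are $\varepsilon(u,C)\,d$-close. Alternatively, for any two tuples that agree outside $A$, they are $\eta(A,C)$-close.
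- **Mutual information.** A declaration $(A,C,r)$ says that $I(A;C)\le r$ for every distribution of $A$ and every constant value of the other inputs of $M$.

## 7 Analysis

### 7.1 Capacities of Components

The analysis extends $\beta$ to the outputs $w$ of each component $M$, in topological order, by

$$
\beta(w)=\sum_{u\in\mathcal I_M}c(u,w)\,\beta(u)\,.
$$

The product $0\cdot\infty$ is not specified in [12]. We read it as $0$, except that $\beta(w)=\infty$ if $M$ has inputs but declares no sensitivity for $w$. Reading it as $\infty$ throughout would only increase the capacities.

Call a distribution on a set of wires *admissible* if the support of each of its wires $w$ has diameter at most $\beta(w)$. Let $q_M(A;C)$ be the supremum of $I(A;C)$ when $M$ is run alone, with an admissible distribution on $A$ and constants on its other inputs. To bound this quantity, the analysis computes

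$$
\gamma=\min\Bigl\{\eta(A,C),\ \sum_{u\in A}\min\bigl\{\varepsilon(u,C)\beta(u),\ \eta(\{u\},C)\bigr\}\Bigr\}\,.
$$

It then takes the minimum $b_M(A;C)$ of $\varphi(\gamma)$ and all $r$ for which $M$ has a declaration $(A',C',r)$ with $A\subseteq A'$ and $C\subseteq C'$.

**Lemma 4.**

*(a) We have $q_M(A;C)\le b_M(A;C)$.*

*(b) If $S$ has an admissible distribution and $\mathcal G\setminus S$ is constant, then the distribution of all wires given $Z=z$ is admissible.*

*Proof.* (a) Fix an admissible distribution on $A$ and constants on the other inputs. A declaration $(A',C',r)$ as above gives $I(A;C)\le I(A';C')\le r$. Now take two tuples in the support of $A$. Passing from one to the other, either in one step or one wire at a time, shows that the resulting distributions of $C$ are $\gamma$-close. Lemma 3 gives $I(A;C)\le\varphi(\gamma)$.

(b) The wires in $Z$ are constant, and $S$ keeps its distribution by Lemma 1. Take the remaining wires $w$ in topological order. Each is an output of a component $M$ that has inputs. If $\beta(w)<\infty$, then some sensitivity is declared for $w$, and its case $d=0$ shows that $w$ is a function of the inputs of $M$. Any two input tuples that occur are within $\beta(u)$ on each wire $u$. Changing them one wire at a time moves $w$ by at most $\sum_u c(u,w)\beta(u)=\beta(w)$. □

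### 7.2 Maximum Flow

**Algorithm 1** (Pettai and Laud [12]).

1. Delete all vertices that are not retained.
2. For each retained component $M$, choose $\mathrm{cap}(M)\ge q_M(A_M;C_M)$. By Lemma 4(a), the computed value $b_M(A_M;C_M)$ is a valid choice.
3. Turn each retained wire or component $v$ into an arc of capacity $\mathrm{cap}(v)$. Join these arcs as in the workflow, and join Source to $S$ and $T$ to Sink, using links of infinite capacity.
4. Return the value $F$ of a maximum flow from Source to Sink.

Here a wire with several readers has a single arc. Giving each reader its own copy of that arc can only increase $F$, so the theorem covers that version too.

We use the max-flow min-cut theorem [8] in the following form. If the maximum flow in a finite network has finite value $F$, then some set of arcs of total capacity $F$ meets every path from Source to Sink.

**Theorem 1** ([12, Theorem 1]). *Consider a workflow as in Definition 1 whose declarations are true. If $S$ has an admissible distribution and $\mathcal G\setminus S$ is constant, then the output $F$ of Algorithm 1 satisfies $I(S;T)\le F$.*

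*Proof.* We may assume that $F<\infty$. A minimum cut gives a set $K$ of retained wires and components that meets every path from $S$ to $T$ and satisfies $\sum_{v\in K}\mathrm{cap}(v)=F$.

Condition on $Z=z$. Let each retained wire carry its value, and let each retained component $M$ carry $C_M$. Add a vertex $\sigma$ carrying $S$, with arcs to the retained wires of $S$. Add a vertex $\tau$ carrying $T$, with arcs from the retained wires of $T$. By Lemma 1, this is a Bayesian network.

The parents of a component $M$ are $A_M$. A wire is a function of its only parent, so its mutual information with that parent is its entropy. Lemma 2 therefore gives

$$
I(S;T\mid Z=z)\ \le\ \sum_{M\in K}I(A_M;C_M\mid Z=z)\ +\ \sum_{w\in K}H(w\mid Z=z)\,,
$$

where the sums range over the components and the wires of $K$, respectively.

Given $Z=z$, the distribution of $A_M$ is admissible by Lemma 4(b), and the other inputs of $M$ are constant by Lemma 1. Hence the term of $M$ is at most $q_M(A_M;C_M)\le\mathrm{cap}(M)$. Average over $z$ and use $H(w\mid Z)\le H(w)\le\mathrm{cap}(w)$. Since $Z$ is independent of $S$,

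$$
I(S;T)\ \le\ I(S;T,Z)\ =\ I(S;T\mid Z)\ \le\ \sum_{v\in K}\mathrm{cap}(v)\ =\ F\,. \qquad\square
$$

## 8 Example

Let $S=\{s\}$ be a uniform bit. A component $B$ reads $s$ and outputs a constant. A component $R$ reads this constant and outputs a uniform bit $k$. A component $E$ reads $s$ and $k$ and outputs $y=s\oplus k$. The adversary observes $T=\{k,y\}$, so $I(S;T)=1$. Give $B$ capacity $0$ and everything else capacity $1$. Then $F=1$, and $K=\{B,E\}$ is a minimum cut.

The values produced by $K$ are a constant and $y$, which are independent of $s$. Thus the leakage is not bounded by the mutual information between $S$ and the outputs of the cut. A chain-rule proof must also track variables behind the cut, which is the purpose of the additional edges in [12]. Our proof needs no such step. It replaces $y$ by a fresh bit, and $D(P\,\|\,Q)=I(s,k;\,y)=1$.

Now delete $B$ and its output, so that $R$ has no inputs and $k\in Z$. The set $\{E\}$ is a cut, with $A_E=\{s\}$. We have $I(s;y)=0$, but $I(S;T)=I(s;y\mid k)=1$, so the conditioning on $Z$ is needed. This step is not made in [12]. The induction there applies a lemma about all inputs of a component to the retained inputs only, and it passes over observed wires that are not retained. Conditioning on $Z$ settles both points without changing the theorem.

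## 9 Conclusion

We have reproved the correctness theorem of Pettai and Laud for discrete acyclic workflows, together with the bounds from which their analysis computes capacities. Once the wires unreachable from the secret are fixed, the leakage is at most the relative entropy between the workflow and a copy of it with a resampled cut. Wires and components are then handled by the same inequality.
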